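\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{enumerate}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\eop}{\hfill{$\blacksquare$}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Near Optimal Freshness in Multi-Source, Multi-Channel Systems via Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A destination that monitors many sources over a few unreliable channels must decide, slot by slot, whose information to refresh. We consider the finite horizon model of Singhal, Kavitha and Shankar, with Bernoulli arrivals, one-packet buffers and $d$ channels, in which transmissions succeed independently with a common probability $p$. They showed that serving the sources with the largest differences between the Age of Information (AoI) at the destination and at the source is near optimal for small $p$: for a fixed horizon and fixed $d$, the excess expected total AoI is at most $p^2$ times an affine function of the largest initial age.

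We give a short proof of their theorem in full. Run two policies on the same arrivals and channel outcomes. Up to and including the first slot with a success, the difference policy gains at least as much as its competitor on every channel. A loss therefore requires two successes, and a union bound finishes the proof. No dynamic programming is needed, and the constants are explicit polynomials in the horizon.
\end{abstract}

\section{Introduction}
In remote monitoring and control, a status update loses its value as it grows old. This staleness is commonly measured by the ``age of information'' (AoI) \cite{kaul}. When updates reach the sources at random, a waiting packet may itself be old, and delivering it lowers the age at the destination only by the difference between that age and the age of the packet. A natural rule is to give the available channels to the sources with the largest differences. This rule is myopic, and one would like to know how much it can lose.

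Singhal, Kavitha and Shankar \cite[Theorem 1]{sks} answered this for a finite horizon and $d$ identical channels with success probability $p$. They bounded the loss by $p\cdot p_d$ times an affine function of the largest initial age, where $p_d=1-(1-p)^d$. We give a direct proof, which also explains the factor $p\cdot p_d$: to cause a loss, a channel must succeed in the current slot (probability $p$), and some channel must have succeeded in an earlier slot (probability $p_d$ per slot).

\noindent
\textbf{Related work:} The only earlier proof that we know is the one in \cite{sks}. It expands the dynamic programming equations backwards from the terminal epoch. At every stage it splits the remainder terms according to whether a transfer succeeds, and it controls the resulting auxiliary functions through four coupled recursions. We keep from \cite{sks} the observation that the action has no effect on the next state when all the transfers fail. In contrast to \cite{sks}, we apply it once, to the entire past of a slot, and so have no remainders to propagate.

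Coupling the channel outcomes of two policies is a standard tool for AoI. The authors in \cite{kadota18}, \cite{sun18} and \cite{sun23} use sample path comparisons to prove that maximum-age-first scheduling is optimal in symmetric systems with synchronised arrivals. In particular, \cite{sun23} handles several channels by matching the transmissions of two policies according to their rank in age. We use the same device, with ranks in age difference. The arrivals here need not be synchronised, and exact optimality can fail (Section \ref{sec_example}).

Age differences also drive the Max-Weight policy of \cite{kadota19} and the multi-hop policy of \cite{tripathi}, where the myopic nature of the rule is noted. The study in \cite{song} considers a relay that controls sampling as well as forwarding. Its Lemma 2 expresses the total age through accumulated age reductions, and our identity \eqref{eqn_drift} is the same bookkeeping. Finally, the principle that low order terms in a small rate are determined by sample paths with few events is familiar from light traffic analysis \cite{reiman}. Our proof combines these ideas, but does not invoke any result of the cited papers.

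\noindent
\textbf{Contributions:} For the model of \cite{sks}, we provide:
\begin{enumerate}[(a)]
\item a proof of the near optimality theorem, for every epoch, state and value of the parameters, that consists of one identity and one union bound and yields closed form constants (Theorem \ref{thm_main}); and
\item an example with two sources and one channel, which shows that the term of order $p^2$ times the largest initial age cannot be improved in general (Section \ref{sec_example}).
\end{enumerate}

\section{Problem Definition}
We recall the system of \cite{sks}. The sources $\mathcal N=\{1,\dots,N\}$ share $d$ channels to one destination during $T$ slots. A channel carries at most one packet per slot, and delivers it with probability $p\in[0,1]$. In each slot, source $n$ receives a new packet with probability $q_n\in[0,1]$, and this packet overwrites any waiting one. The arrivals and the transmission outcomes are mutually independent. The scheduler does not know the outcomes of a slot when it acts in that slot.

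\vspace{1.5mm}
\noindent
\textbf{Age of Information (AoI):} At the start of slot $t$, let $H_n(t)$ be the age of the newest packet of source $n$ held by the destination. Let $G_n(t)$ be the age of the packet waiting at source $n$, with $G_n(t)=\psi$ if the buffer is empty.

\vspace{1.5mm}
\noindent
\textbf{Average Age of Information (AAoI):} The AAoI of source $n$ is $\frac1T\sum_{t=1}^T H_n(t)$. The scheduler minimises the expected sum of these averages. As in \cite{sks}, we drop the factor $1/T$.

\section{MDP Formulation}
The corresponding Markov Decision Process (MDP) has decision epochs $1,\dots,T$ and the following components.

\vspace{1.5mm}
\noindent
\textbf{States:} The state $X(t)=({\bf G}(t),{\bf H}(t))$ takes values $x=({\bf g},{\bf h})$ in which the ages are non-negative integers and, for each $n$, either $g_n=\psi$ or $g_n<h_n$. Write
$$
S_x:=\{n: g_n\ne\psi\},\qquad \|x\|_\infty:=\max_{n\in\mathcal N}\,(h_n+1).
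$$
For $n\in S_x$, we call $h_n-g_n$ the \textit{difference} of source $n$. It lies in $(0,h_n]$.

\vspace{1.5mm}
\noindent
\textbf{Actions:} The set $\mathcal A_x$ consists of the subsets ${\bf a}\subset S_x$ of size $\min\{|S_x|,d\}$. The sources in ${\bf a}$ transmit.

\vspace{1.5mm}
\noindent
\textbf{Cost:} Each epoch, including the last, costs $c(x)=\sum_n h_n$.

\vspace{1.5mm}
\noindent
\textbf{Transition probabilities:} Each $n\in{\bf a}$ belongs to the set $W$ of successful sources with probability $p$, and each $n\in\mathcal N$ belongs to the set $\mathcal C$ of sources with an arrival with probability $q_n$, all independently. The next state is given by
\begin{align}
H_n'&=\begin{cases} g_n+1 & \text{if } n\in W,\\ h_n+1&\text{otherwise,}\end{cases}\label{eqn_h}\\
G_n'&=\begin{cases} 0&\text{if } n\in\mathcal C,\\ g_n+1&\text{if } n\in S_x\setminus(\mathcal C\cup W),\\ \psi&\text{otherwise.}\end{cases}\label{eqn_g}
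\end{align}
The stage-wise value functions are
$$
V_t^\pi(x):=\mathbb E_\pi\Big[\sum_{u=t}^T c(X(u))\,\Big|\,X(t)=x\Big]
$$
for a policy $\pi$, and $V_t^*(x):=\min_\pi V_t^\pi(x)$.

\section{Near Optimal Policy}
The stationary policy $\pi^\Delta$ of \cite{sks} chooses, in state $x$, an action in
\begin{equation}
\arg\max_{{\bf a}\in\mathcal A_x}\ \sum_{n\in{\bf a}}(h_n-g_n).
\label{eqn_policy}
\end{equation}
That is, it serves the sources with the largest differences, with ties broken arbitrarily. Let $V_t^\Delta$ be its value function. The following is \cite[Theorem 1]{sks}, now with closed form constants (proof in Appendix).

\begin{theorem}\label{thm_main}
{\it Let $p_d:=1-(1-p)^d$. There are non-negative functions $\{\mathcal Z_t\}$ such that, for every $t\le T$ and every state $x$,
\begin{align}
V_t^\Delta(x)-V_t^*(x)&=p\cdot p_d\,\mathcal Z_t(x),\label{eqn_diff}\\
\mathcal Z_t(x)&\le D_1(T-t)\|x\|_\infty+D_2(T-t),\label{eqn_bound}
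\end{align}
where the constants
\begin{equation}
D_1(k):=d\binom{k+1}{3},\quad D_2(k):=2d\binom{k+1}{4}
\label{eqn_constants}
\end{equation}
do not depend on $p$, $N$ or $\{q_n\}$.}
\end{theorem}

\noindent
\textbf{Remarks:} (i) By the binomial theorem, $p_d=pC_p$ with $C_p=\sum_{l=0}^{d-1}(-1)^l\binom{d}{l+1}p^l$, which is the form used in \cite{sks}. Since $p_d\le dp$, the policy $\pi^\Delta$ is $\epsilon$-optimal from every initial state with $\max_n h_n\le L$ as soon as
$$
d\,p^2\big[D_1(T-1)(L+1)+D_2(T-1)\big]\le\epsilon .
$$

(ii) The recursions in \cite{sks} multiply the constants by $1+p_d$ at each stage. Once made uniform over $p\in[0,1]$, those constants grow exponentially in $T-t$, whereas \eqref{eqn_constants} is polynomial.

(iii) The proof does not use the law of the arrivals. The same bound on $V_t^\Delta-V_t^\pi$ holds for any exogenous arrival process that is independent of the channel outcomes, and for any non-anticipating competitor $\pi$, even one that leaves channels idle.

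\section{An Example}
\label{sec_example}
This section is not needed for Theorem \ref{thm_main}. It shows that a loss caused by two successes does occur. Take $N=2$, $d=1$, $t=T-2$, an integer $M\ge1$ and the state $x$ with
$$
{\bf g}=(M,\,0),\qquad {\bf h}=(2M+1,\,M).
$$
The differences are $M+1$ and $M$, so $\pi^\Delta$ starts with source 1. Let $\pi$ serve source 2 and then source 1. We compare the two policies using identity \eqref{eqn_identity} of the Appendix, to which the first slot contributes $-2p$.

In the second slot, $\pi$ serves a difference of $2M+2$ if source 1 had an arrival in the first slot, and of $M+1$ otherwise. There are two cases for $\pi^\Delta$.
\begin{enumerate}[(a)]
\item If the first transmission failed, the two systems are in the same state, in which source 2 has difference at most $M+1$. So both policies serve the same difference.
\item If it succeeded, then ${\bf H}=(M+1,M+1)$ under $\pi^\Delta$, which thus serves a difference of at most $M+1$.
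\end{enumerate}
Hence the second slot contributes at least $p^2q_1(M+1)$. As $\|x\|_\infty=2M+2$, this and Theorem \ref{thm_main} give
$$
\frac{q_1}{2}\,p^2\|x\|_\infty-2p\ \le\ V^\Delta_{T-2}(x)-V^*_{T-2}(x)\ \le\ p^2\|x\|_\infty .
$$
Letting $M\to\infty$, any bound $\alpha\|x\|_\infty+\beta$ that holds for all the states of this system at epoch $T-2$ must have $\alpha\ge q_1p^2/2$.

\section{Conclusion}
We reproved the near optimality theorem of \cite{sks} by a coupling in which the difference policy can fall behind only after successes in two distinct slots. The argument gives explicit constants, and the term of order $p^2\|x\|_\infty$ is necessary in general. We do not claim that the dependence on the horizon or on $d$ is the best possible. In particular, the bound gives no guarantee for the long-run average age at a fixed $p>0$.

\section*{Appendix}

\noindent
\textbf{Proof of Theorem \ref{thm_main}:}
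Put $k=T-t$ and relabel the epochs $t,\dots,T$ as $s=0,\dots,k$. Run $\pi^\Delta$ and an arbitrary policy $\pi$ from $x$, with the same arrivals and the same channel outcomes: a packet sent on channel $j$ in slot $s$ is delivered if and only if $B_{s,j}=1$, where the $B_{s,j}$ are i.i.d.\ Bernoulli$(p)$ and independent of the arrivals. Let each policy place its chosen sources on channels $1,2,\dots$ in decreasing order of difference, with ties ordered by index. The placement depends only on the past, so each system has the law prescribed by the MDP. Let $w^\pi_{s,j}$ and $w^\Delta_{s,j}$ be the differences placed on channel $j$ in slot $s$, taken to be $0$ for an unused channel.

\vspace{1.5mm}
\noindent
\textbf{The identity:} By \eqref{eqn_h}, under either policy,
\begin{equation}
c(X(s+1))=c(X(s))+N-\sum_{j=1}^d B_{s,j}\,w_{s,j}.
\label{eqn_drift}
\end{equation}
The increment of slot $s$ enters the cost of each of the $k-s$ later epochs. Hence
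\begin{multline}
V_t^\Delta(x)-V_t^\pi(x)\\
=\sum_{s=0}^{k-1}\sum_{j=1}^d (k-s)\,\mathbb E\big[B_{s,j}\,(w^\pi_{s,j}-w^\Delta_{s,j})\big].
\label{eqn_identity}
\end{multline}

\noindent
\textbf{The union bound:} Let $E_s$ be the event that $B_{r,i}=1$ for some slot $r<s$ and some channel $i$. It is independent of $B_{s,j}$, and $\mathbb P(E_s)\le s\,p_d$.

Outside $E_s$ neither system has delivered a packet, so by \eqref{eqn_h}--\eqref{eqn_g} both are in the same state at epoch $s$. Then $w^\pi_{s,j}\le w^\Delta_{s,j}$, because $\pi^\Delta$ serves the largest differences, and the $j$-th largest difference within a subset of the sources cannot exceed the $j$-th largest overall. On $E_s$ we use only $w^\Delta_{s,j}\ge0$ and $w^\pi_{s,j}\le\max_n h_n+s$; the latter holds since an age at the destination grows by at most one per slot. Thus
$$
w^\pi_{s,j}-w^\Delta_{s,j}\ \le\ (\|x\|_\infty+s-1)\,1_{E_s}.
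$$
Substituting this in \eqref{eqn_identity}, with $\pi$ optimal, gives
\begin{align*}
0&\le V_t^\Delta(x)-V_t^*(x)\\
&\le p\cdot p_d\; d\sum_{s=0}^{k-1}(k-s)\,s\,(\|x\|_\infty+s-1)\\
&= p\cdot p_d\,\big[D_1(k)\|x\|_\infty+D_2(k)\big].
\end{align*}
The last step uses $\sum_{s=0}^{k-1}(k-s)\binom sm=\binom{k+1}{m+2}$ for $m=1,2$ (count the $(m+2)$-subsets of $\{0,\dots,k\}$ by their second largest element $s$). For $p>0$, define $\mathcal Z_t(x)$ by \eqref{eqn_diff}; it is non-negative and satisfies \eqref{eqn_bound}. For $p=0$ the display shows that $V_t^\Delta=V_t^*$, and we take $\mathcal Z_t=0$. \eop

\end{document}
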